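\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithmic}

\newtheorem{definition}{Definition}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}

\newcommand{\mP}[1]{\mathbb{P}\left[#1\right]}
\newcommand{\set}[1]{\left\{#1\right\}}
\newcommand{\teq}{\triangleq}
\newcommand{\e}{\epsilon}

\begin{document}

\title{Exact reward maximization with lax communications:\\ a smoothed analysis approach}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider $N$ users who share $K\ge N$ channels and value them differently. In each time slot a user can only transmit in one channel and sense which channels are busy. Avner and Mannor proposed stability as the goal for such networks, because maximizing the total reward appeared to require heavy signalling. The known methods that maximize it take a number of slots polynomial in the size of the network.
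We show that a little noise removes this cost. If an \emph{arbitrary} reward matrix with entries in $[0,1]$ is perturbed by independent Gaussian noise of standard deviation $\sigma$, then the users reach the \emph{exactly} optimal configuration in $O(\sigma^{-1}\log^{5/2}K+\log^3K)$ slots with high probability. Under Rayleigh fading, $O(\log^4K)$ slots suffice. In contrast, when $\sigma$ is a small multiple of $1/\sqrt{\log K}$, every protocol based on mutually beneficial swaps needs $\Omega(K)$ slots just to become stable. To our knowledge, this is the first polylogarithmic bound on the number of communication rounds, or streaming passes, for exact assignment on smoothed inputs.
Adding noise on purpose gives worst-case results as well: a bandit algorithm whose signalling time is polylogarithmic in $K$ for a fixed gap, and a truthful $(1-\e)$-optimal auction with $\e^{-1}\,\mathrm{polylog}$ rounds and near-linear communication.
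\end{abstract}

\section{Introduction}
This paper concerns distributed communication networks in which independent users share a set of channels. The quality of a channel depends on who uses it, and each user can measure only her own qualities. The network makes the best use of its channels when the users occupy a maximum weight matching. The matrix that defines this matching is spread among them, one row per user.

How long must the users signal to each other in order to find it? Sending a whole row takes about $K$ slots when there are $K$ channels, and an auction may take longer still. We show that, once the channel qualities contain a small independent random component, the time can be made polylogarithmic in $K$ with no loss of reward.

\subsection{Lax communications}
Avner and Mannor \cite{AM16} introduced a model of cognitive radio networks with no controller, no identities and no control channel. Users coordinate only by transmitting and by sensing which channels are busy. The authors argued that reward maximization calls for more information exchange than such a network can afford. They aimed instead at a stable configuration, in which no two users wish to swap channels, and their CSM-MAB algorithm approaches one by pairwise swaps. They described the choice between the two goals as a tradeoff between communication and reward. We study this tradeoff in their communication model.

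\subsection{Multi-armed bandits}
When the channel qualities are unknown, the users face a multi-user multi-armed bandit (MAB) problem. Their time then divides into \emph{learning} slots, which carry data and yield samples, and \emph{signalling} slots, which do neither. Our subject is the signalling. We first treat users who know their own expected rewards, and then show that the same bound holds for users who estimate them.

\subsection{A smoothed version of the setting}
Real channel qualities combine a structured part, due to distance and interference, with a fine random part, due to effects such as multipath fading. In the spirit of smoothed analysis \cite{ST04}, we let an adversary choose the structured part, which the users are not told. Our results are the following.
\begin{enumerate}
\item With Gaussian perturbations of size $\sigma$, the exact optimum is reached in $O(\sigma^{-1}\log^{5/2}K+\log^3K)$ slots. The result covers every distribution that obeys a simple hazard rate condition (Theorem~\ref{thm:main}).
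\item The bound survives learning. Moreover, in \emph{every} bandit instance with gap $\Delta$, the optimum can be reached with $\Delta^{-1}\,\mathrm{polylog}$ signalling slots (Theorem~\ref{thm:learn}).
\item For selfish users with \emph{arbitrary} values, there is a truthful auction that attains a $1-\e$ fraction of the optimum in $\e^{-1}\,\mathrm{polylog}$ rounds of near-linear total communication (Theorem~\ref{thm:truth}).
\item On perturbed networks whose optimum we find in $O(\log^3K)$ slots, reaching stability by swaps can take $\Omega(K)$ slots (Proposition~\ref{prop:swap}). Giving up optimality in favor of local swaps can thus make coordination exponentially slower.
\end{enumerate}

The algorithm lowers a reserve price in steps comparable to the noise. At each step, every user announces the channels that are nearly best for her at the current equilibrium prices. The difficulty is to show that these lists are short. Equilibrium prices depend on the user's own noise, and they may leave her indifferent among almost all channels. Our main observation is that the \emph{greatest} equilibrium prices cannot do so. At these prices her list is covered by two lists, formed at price vectors taken from a family of $K+1$ vectors that does not depend on her at all.

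\subsection{Previous work}\label{sec:prev}
Several algorithms reach the optimal configuration in the heterogeneous multi-user MAB problem. The dUCB4 algorithm \cite{KNJ14} runs the Bertsekas auction, whose round bound is polynomial in the number of users and in the inverse precision. The algorithms of \cite{TPHD19,BKMP20,SXSY21} encode estimates in transmissions and obtain logarithmic regret, but each user reports on all $K$ channels. The dynamics of \cite{BL18} send no estimates, and their guarantee depends on the mixing time of a Markov chain over configurations. The journal version \cite{AM19} of CSM-MAB gives a convergence time polynomial in $N$ and $K$.

The signalling problem is a weighted form of the matching problem of Dobzinski, Nisan and Oren \cite{DNO14}, in which bidders write short messages on a blackboard in rounds. A $(1-\e)$-approximation takes $O(\e^{-2}\log K)$ rounds in the unweighted case \cite{DNO14}, and $O(\e^{-1}\log K)$ streaming passes in the weighted case \cite{AG15,A24}. This does not give the optimum quickly, even after perturbation, since exactness may require $\e<1/N$. The exact problem can be solved with a near-linear number of bits \cite{BBEMN22,CJSY26}, but the protocols are highly sequential. The published bounds on rounds that we know of are polynomial. They include $K^{3/4+o(1)}$ passes for unweighted matching \cite{AJJST22}, and $\tilde O(\sqrt K)$ broadcast rounds when both sides of the graph can compute \cite{FdV22}.

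When the weights are i.i.d., each user's $O(\log K)$ best channels typically suffice \cite{FS07,NL14}. This fails as soon as users share preferences, as they do in the clustered experiments of \cite{AM16}. If $N=K$ and half of the channels are poor for everyone, then half of the users must take channels far down their lists. Earlier smoothed analyses of belief propagation for matching \cite{BCMR13} and of successive shortest paths \cite{BCMRR15} give polynomial bounds on the number of iterations.

We borrow several tools. The description of extreme equilibrium prices by marginal values is classical \cite{L83,DGS86}, and their monotonicity follows from discrete convexity \cite{MSY16}. Lowering a threshold through the weights resembles the decomposition of \cite{KLST01}, and minimizing the dual inside a box is the Boxstep method \cite{MHB75}. The fact that independent exponential shifts leave few near-maxima underlies the graph decompositions of \cite{MPX13}. Deleting a vertex in order to gain independence is the cavity idea of random assignment \cite{Al01}. What is new here is the covering property of the greatest prices (Lemma~\ref{lem:cover}) and the bounds that follow from it.

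\section{Model and formulation}
We now define the network, the two solution concepts and the class of inputs.

\subsection{System and users}
There are $K\ge2$ channels and $N\le K$ users, and time is divided into synchronized slots. The users have private random coins. They have no identities and do not know $N$. User $n$ has an expected reward $\mu_{n,k}\in\mathbb R$ in channel $k$. When she transmits there alone she receives a $1$-subgaussian reward with this mean, for example a Bernoulli reward. Its distribution is determined by $n$, $k$ and $\mu_{n,k}$, and all draws are independent. Colliding users receive nothing.

\subsection{Limited coordination}\label{sec:limited}
As in \cite{AM16}, in each slot a user transmits in at most one channel. At the same time she observes $K$ bits, which tell her which channels carry at least one transmission. She learns nothing else about the other users.

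\subsection{Reward maximizing solution}
A \emph{configuration} $a$ assigns a channel $a_n$ to every user, and is \emph{orthogonal} if these channels are distinct. The reward of an orthogonal configuration is $R(a)\teq\sum_n\mu_{n,a_n}$. Let $a^*$ be a maximizer. The \emph{gap} is the smallest loss per displaced user,
\[
\Delta\teq\min_{a\ne a^*}\frac{R(a^*)-R(a)}{|\set{n:a_n\ne a_n^*}|},
\]
where $a$ ranges over orthogonal configurations. We will use the following immediate consequence of this definition.
\begin{quote}
$(\ast)$\quad If the entries of $\mu$ are changed by amounts that all lie in an interval of length less than $\Delta$, then $a^*$ is the unique maximizer for the new matrix.
\end{quote}

\subsection{Stable marriage solution}
\begin{definition}[\cite{AM16}]
An orthogonal configuration $a$ is a Stable Marriage Configuration (SMC) if there are no users $n,m$ with $\mu_{n,a_m}>\mu_{n,a_n}$ and $\mu_{m,a_n}\ge\mu_{m,a_m}$.
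\end{definition}
A swap between such users would increase $R$, so $a^*$ is always an SMC.

\subsection{Smooth networks}\label{sec:smooth}
Fix a failure probability $\delta\in(0,1/2]$.
\begin{definition}
A random variable $X$ is \emph{$h$-smooth} if it has a density $f$ with
\[
f(x)\le h\left(\mP{X>x}+1/K\right)\qquad\text{for all }x.
\]
A network is \emph{$(h,B)$-smooth} if the $\mu_{n,k}$ are independent and $h$-smooth, and $\mP{|\mu_{n,k}|>B}\le\delta/(8K^2)$ for all $n,k$.
\end{definition}
The first condition bounds the hazard rate outside the extreme tail. The $NK$ distributions may all differ, and the users know only $h$, $B$ and $\delta$. There are two main examples.

\emph{Gaussian perturbation.} Let $\mu_{n,k}=\nu_{n,k}+\sigma Z_{n,k}$, where $\nu\in[0,1]^{N\times K}$ is arbitrary and the $Z_{n,k}$ are independent standard Gaussians. The standard Gaussian has hazard rate at most $1+\max\set{z,0}$ at $z$, and density at most $1/K$ for $z\ge\sqrt{2\ln K}$. We may therefore take
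\[
h=\frac{1+\sqrt{2\ln K}}{\sigma},\qquad B=1+\sigma\sqrt{2\ln(16K^2/\delta)}.
\]

\emph{Rayleigh fading.} Let $\mu_{n,k}=\ln(1+\rho_{n,k}E_{n,k})$, where the $E_{n,k}$ are independent standard exponentials. The mean signal to noise ratios $\rho_{n,k}$ are arbitrary numbers between $1$ and $K^{O(1)}$. With $y=(e^x-1)/\rho_{n,k}$, the tail at $x\ge0$ is $e^{-y}$, and the density is at most $(y+1)e^{-y}\le(1+\ln K)e^{-y}+1/K$. We may take $h=1+\ln K$ and $B=O(\log(K/\delta))$.

Since $\nu$ and $\rho$ are arbitrary, they may also be random, with any correlations across users and channels.

\subsection{Goal}
Using only the actions of Section~\ref{sec:limited}, the users should reach $a^*$ with probability at least $1-\delta$, in as few signalling slots as possible.

\section{Coordination protocol}\label{sec:protocol}
The users first acquire distinct \emph{home channels}, by a variant of musical chairs \cite{RSS16}.
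\begin{lem}\label{lem:start}
There is a procedure of fixed length $O(\log^2(K/\delta))$ slots that ends in an orthogonal configuration with probability at least $1-\delta/4$.
\end{lem}
All users then transmit once in their home channels. From this point on a home channel serves as the name of its user, and everyone knows the set of names.

The rest of the protocol consists of super frames. In each of them, every user announces a list of pairs $(k,w)$, where $k$ is a channel and $w\in\set{0,\dots,Q}$ for a common integer $Q$. A super frame is a sequence of mini-frames. In the first slot of a mini-frame, a user transmits in her home channel if she has a pair left to announce. If all channels are silent, the super frame ends. Otherwise, each such user spells out one pair in binary, by transmitting or staying silent in her home channel.

All users signal at once and everyone decodes all lists. A super frame whose longest list has $D$ pairs takes $O((D+1)\log(KQ))$ slots. Its length is set by the \emph{longest} list, so a bound on the average list would not be enough.

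\section{The descending reserve algorithm}\label{sec:alg}
The Descending Reserve (DR) algorithm works with integer weights $w_{n,k}\in\set{0,\dots,Q}$ and a common schedule of integer reserve prices
\[
Q=\theta_0>\theta_1>\dots>\theta_T=0,\qquad r_t\teq\theta_{t-1}-\theta_t.
\]
Prices are used only for bookkeeping. For a price vector $P$ and a step $r>0$, define the surplus of user $n$ and her list of nearly best channels by
\[
u_n(P)\teq\max\set{0,\ \max_k\,(w_{n,k}-P_k)},\qquad
A_n(P,r)\teq\set{k: w_{n,k}-P_k>u_n(P)-r}.
\]
Inequalities between vectors are coordinatewise, and a scalar added to a vector is added to each coordinate. The algorithm appears in Figure~\ref{alg:DR}.

\begin{figure}[ht]
\begin{algorithmic}[1]
\STATE acquire a home channel and set $P\gets(Q,\dots,Q)$
\FOR{super frames $t=1,\dots,T$}
\STATE $A_n\gets A_n(P,r_t)$
\STATE announce $(k,w_{n,k})$ for all $k\in A_n$, and record the other users' lists
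\STATE define $\hat F(P')=\sum_kP'_k+\sum_m\max\set{0,\max_{k\in A_m}(w_{m,k}-P'_k)}$
\STATE $P\gets$ the greatest minimizer of $\hat F$ over $\set{P':P-r_t\le P'\le P}$
\ENDFOR
\STATE find a maximum weight matching among the pairs announced in super frame $T$
\STATE give the unmatched users distinct unmatched channels, and move to the resulting configuration
\end{algorithmic}
\caption{The DR algorithm for user $n$}
\label{alg:DR}
\end{figure}

Lines 5--9 use only public data, and all users break ties by the same rule, so they all obtain the same result. Line 6 is a linear programming problem, and the local computation is polynomial.

In an $(h,B)$-smooth network the parameters are set as follows. Let $\bar\mu_{n,k}$ be the point of $[-B,B]$ nearest to $\mu_{n,k}$, and let
\begin{equation}\label{eq:param}
\gamma=\frac{\delta}{32hK^3},\qquad Q=\left\lceil\frac{2B}{\gamma}\right\rceil,\qquad
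w_{n,k}=\left\lfloor\frac{\bar\mu_{n,k}+B}{\gamma}\right\rfloor.
\end{equation}
All steps equal $\lfloor1/(2h\gamma)\rfloor$, except that the last may be shorter. Hence $T\le8hB+2$.

\section{Analysis}\label{sec:analysis}
Our main result is the following.

\begin{thm}\label{thm:main}
Consider an $(h,B)$-smooth network in which each user knows her own expected rewards, and let $L\teq\ln\left(K(2+hB)/\delta\right)$. With probability at least $1-\delta$, the reward maximizing configuration is unique, and users who apply DR reach it within
\[
O\left((1+hB)\,L^2\right)
\]
time slots. They use at most $8hB+2$ super frames, and in each of them every user announces $O(L)$ channels.
\end{thm}

When $1/\delta$ and $1/\sigma$ are at most polynomial in $K$, the examples of Section~\ref{sec:smooth} give $O(\sigma^{-1}\log^{5/2}K+\log^3K)$ slots for Gaussian perturbations and $O(\log^4K)$ slots for Rayleigh fading.

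The proof has two parts. We first show that DR is exact on every input, and then that its lists are short on smooth inputs. All lemmas are proved in the appendix.

\subsection{Prices and potential}
We track the potential
\[
F(P)\teq\sum_{k=1}^KP_k+\sum_{n=1}^Nu_n(P).
\]
For a real reserve price $\theta$, let $V$ be the maximum weight of a matching under the weights $w_{n,k}-\theta$. A matching need not cover all users. Let $V_k$ be the same maximum when channel $k$ is removed.

\begin{lem}\label{lem:prices}
For every $\theta$, the function $F$ has a greatest minimizer $P(\theta)$ over $\set{P:P\ge\theta}$, and the following hold.
\begin{enumerate}
\item[(a)] $P_k(\theta)=\theta+V-V_k$ for all $k$.
\item[(b)] In every matching of weight $V$, a user $n$ who is matched to $k$ has $u_n(P(\theta))=w_{n,k}-P_k(\theta)$, and an unmatched user has $u_n(P(\theta))=0$.
\item[(c)] $P(\theta)-r\le P(\theta-r)\le P(\theta)$ for all $r\ge0$.
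\end{enumerate}
\end{lem}

By part (c), a channel that is far from best for a user cannot overtake her best one within a single step. This is why the lists contain all the information needed.

\begin{prop}\label{prop:exact}
Suppose the home channels are distinct. For every weight matrix and every schedule, DR holds the prices $P(\theta_t)$ after super frame $t$. It ends in an orthogonal configuration that maximizes $\sum_nw_{n,a_n}$.
\end{prop}

\begin{proof}
By Lemma~\ref{lem:prices}(a), $P(Q)=(Q,\dots,Q)$. Suppose super frame $t$ starts with $P=P(\theta_{t-1})$, and let $P-r_t\le P'\le P$. For $k\notin A_n$,
\begin{equation}\label{eq:unlisted}
w_{n,k}-P'_k\le w_{n,k}-P_k+r_t\le u_n(P).
\end{equation}
On the other hand, the term of user $n$ in $\hat F(P')$ is at least $u_n(P)$. Indeed, either $u_n(P)=0$, or her best channel at $P$ is listed and its price has not risen. So this term equals $u_n(P')$, and $\hat F=F$ on the box of line 6. The box lies in $\set{P'\ge\theta_t}$, and it contains $P(\theta_t)$ by Lemma~\ref{lem:prices}(c). Line 6 therefore returns $P(\theta_t)$.

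Now let $P=P(\theta_{T-1})$, choose $0<\theta<1/N$, and let $P'=P(\theta)$. Since $r_T=\theta_{T-1}\ge1$, Lemma~\ref{lem:prices}(c) gives $P-r_T+\theta\le P'\le P$. The first inequality in \eqref{eq:unlisted} is now strict, so $w_{n,k}-P'_k<u_n(P')$ for every unlisted pair. By Lemma~\ref{lem:prices}(b), a maximum matching for the weights $w-\theta$ uses only listed pairs. As $w$ is integral and $N\theta<1$, this matching is also maximum for $w$. Thus line 8 finds a maximum matching for $w$, and line 9 cannot lower its weight because $w\ge0$.
\end{proof}

\subsection{The length of the lists}
Noise alone does not keep lists short at equilibrium prices. Suppose that each of $K-1$ users values one channel of her own very highly, and all others below the reserve. Suppose one more user values these $K-1$ channels moderately above the reserve, and the last channel below it. At the \emph{least} minimizer of $F$, the prices of the $K-1$ channels equal her weights, whatever the noise. She would list all of them. The next lemma, which is deterministic, shows that the greatest minimizer behaves differently.

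\begin{lem}\label{lem:cover}
Fix $\theta$ and a user $n$. There are vectors $C^0,C^1,\dots,C^K\in[\theta,\infty]^K$, determined by $\theta$ and by the weights of the other users, with the following property. Whatever the weights of user $n$, there is a $k\in\set{1,\dots,K}$ such that for all $r>0$,
\[
A_n(P(\theta),r)\subseteq A_n(C^0,r)\cup A_n(C^k,r).
\]
\end{lem}

It remains to bound a list at fixed prices. We say that a random weight matrix \emph{fits} the schedule if its entries are independent and
\begin{equation}\label{eq:fit}
\mP{w_{n,k}>x-r_t}\le2\,\mP{w_{n,k}>x}+\frac4K
\qquad\text{for all }n,k,t\text{ and all real }x\ge\theta_{t-1}.
\end{equation}

\begin{lem}\label{lem:few}
Suppose the weights fit the schedule. For every $n$ and $t$, every fixed $C\in[\theta_{t-1},\infty]^K$ and every $\Lambda>0$,
\[
\mP{|A_n(C,r_t)|>5\Lambda+7}\le2e^{-\Lambda}.
\]
\end{lem}

\begin{prop}\label{prop:time}
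Suppose the home channels are distinct and the weights fit the schedule. With probability at least $1-\delta/4$, every list announced in DR has $O(\log(KT/\delta))$ pairs. The super frames then take $O\left(T\log(KT/\delta)\log(KQ)\right)$ slots in total.
\end{prop}

\begin{proof}
Let $\Lambda=\ln(16TK^2/\delta)$, and fix $n$ and $t$. By Proposition~\ref{prop:exact}, the list of user $n$ in super frame $t$ is $A_n(P(\theta_{t-1}),r_t)$. Condition on the weights of all other users. This fixes the $K+1$ vectors of Lemma~\ref{lem:cover} and leaves the distribution of row $n$ unchanged. By Lemma~\ref{lem:few}, all $K+1$ lists $A_n(C^k,r_t)$ have length at most $5\Lambda+7$, except with probability $2(K+1)e^{-\Lambda}$. In that case her actual list has length at most $10\Lambda+14$. A union bound over the $NT$ choices of $n$ and $t$ completes the proof.
\end{proof}

The proof never conditions on earlier announcements. The prices $P(\theta_t)$ are a function of the weight matrix alone, so dependence does not accumulate from one super frame to the next.

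\subsection{Proof of Theorem~\ref{thm:main}}
Two more lemmas connect smooth rewards to integer weights. The second is the usual isolation argument \cite{MVV87,BV06}.

\begin{lem}\label{lem:transfer}
Let $X$ be $h$-smooth, and let $Y$ satisfy $\mP{|Y-X|>1/(12h)}\le1/K$. Then $\mP{Y>x-1/(2h)}\le2\,\mP{Y>x}+4/K$ for all $x$.
\end{lem}

\begin{lem}\label{lem:gap}
In an $(h,B)$-smooth network, $\mP{\Delta\le x}\le2hK^3x$ for all $x>0$.
\end{lem}

Let $Y_{n,k}\teq\gamma w_{n,k}-B$, with the parameters \eqref{eq:param}. These variables are independent. If $|\mu_{n,k}|\le B$, then $Y_{n,k}-\mu_{n,k}\in(-\gamma,0]$. Since $\gamma\le1/(24h)$ and $\mP{|\mu_{n,k}|>B}\le1/(2K)$, Lemma~\ref{lem:transfer} applies. As $\gamma r_t\le1/(2h)$, the weights fit the schedule.

We exclude four events:
\begin{enumerate}
\item The home channels are not distinct. This has probability at most $\delta/4$, by Lemma~\ref{lem:start}.
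\item Some list exceeds the bound of Proposition~\ref{prop:time}. This has probability at most $\delta/4$.
\item Some $|\mu_{n,k}|$ exceeds $B$. This has probability at most $\delta/8$.
\item $\Delta\le2\gamma$. This has probability at most $\delta/8$, by Lemma~\ref{lem:gap}.
\end{enumerate}
Outside these events, $(\ast)$ shows that $a^*$ is the unique maximizer for $Y$, and hence for $w$. By Proposition~\ref{prop:exact} the users reach it. The time bound follows from $T\le8hB+2$ and $\log(KQT/\delta)=O(L)$. \qed

\medskip
The theorem carries over to the standard models of Section~\ref{sec:prev}. A super frame is one blackboard round with $O(L^2)$ bits per user. It is also one pass over a stream of the matrix entries in any order. Indeed, the surpluses $u_n(P)$ are known from the previous lists, so each entry can be kept or discarded when it arrives. The exact optimum is therefore found in $O(1+hB)$ passes while storing $O(NL)$ entries, together with the prices and surpluses.

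\subsection{Learning}
Now suppose the expected rewards are unknown. After acquiring home channels, all users advance cyclically by one channel per slot. In $Ks$ slots without collisions, each user collects $s$ samples of every channel. She then runs DR on the empirical means $\hat\mu_{n,k}$.

If the network is not smooth, the users can supply the noise themselves. Let $m\teq\lceil\log_2K\rceil$, and let $G_{n,k}\in\set{0,\dots,m}$ be independent variables with $\mP{G_{n,k}\ge l}=2^{-l}$ for $l=0,\dots,m$. For every integer $l$,
\begin{equation}\label{eq:geom}
\mP{G_{n,k}=l}\le\mP{G_{n,k}>l}+1/K.
\end{equation}

\begin{thm}\label{thm:learn}
Each of the following holds with probability at least $1-\delta$.
\begin{enumerate}
\item[(a)] Let the network be $(h,B)$-smooth, and fix $s\ge1152\,h^2\ln(4K)$. The users spend $Ks$ slots on learning and $O((1+hB)L^2)$ slots on signalling. They reach $a^*$ whenever $s\ge32\ln(8K^2/\delta)/\Delta^2$.
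\item[(b)] Let $\mu\in[0,1]^{N\times K}$ be arbitrary, and suppose the users know a number $\Delta_0\in(0,1]$ with $\Delta_0\le\Delta$. They reach $a^*$ using $O(K\Delta_0^{-2}\log(K/\delta))$ learning slots and $O\left(\Delta_0^{-1}\log^3\frac{K}{\Delta_0\delta}\right)$ signalling slots.
\end{enumerate}
\end{thm}

\begin{proof}
With probability at least $1-\delta/4$, all estimation errors are at most $\xi\teq\sqrt{2\ln(8K^2/\delta)/s}$ in absolute value.

(a) Use \eqref{eq:param} with $\hat\mu$ in place of $\mu$. The weights remain independent, because the number of samples is fixed in advance. By the choice of $s$, each estimation error exceeds $1/(24h)$ with probability at most $1/(2K)$. So Lemma~\ref{lem:transfer} still applies to $Y_{n,k}=\gamma w_{n,k}-B$, and the weights fit the schedule. Exclude the four events in the proof of Theorem~\ref{thm:main}, and the event that some error exceeds $\xi$. Then all differences $Y_{n,k}-\mu_{n,k}$ lie in an interval of length $\gamma+2\xi$. This is less than $\Delta$ when $\xi\le\Delta/4$, and $(\ast)$ applies.

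(b) Choose the least $s$ with $\xi\le\Delta_0/4$, and clip the estimates to $[0,1]$. Let $S=\lceil4(m+1)/\Delta_0\rceil$, and run DR with
\[
w_{n,k}=\lfloor S\hat\mu_{n,k}\rfloor+G_{n,k},\qquad Q=T=S+m,\qquad r_t=1.
\]
Given the estimates, these weights fit the schedule by \eqref{eq:geom}. Proposition~\ref{prop:time} gives the time bound. The differences $w_{n,k}/S-\mu_{n,k}$ lie in an interval of length $(m+1)/S+2\xi<\Delta$, so $(\ast)$ and Proposition~\ref{prop:exact} show that the users reach $a^*$.
\end{proof}

In part (b), the ratio of signalling slots to learning slots is $\Delta_0/K$, up to logarithmic factors. By comparison, CSM-MAB reserves a constant fraction of all slots for signalling.

\section{Selfish users}\label{sec:selfish}
A further objection raised in \cite{AM16} is that a distributed auction rewards users who exaggerate their bids. When payments are possible, Vickrey--Clarke--Groves (VCG) payments remove this incentive. They require exact optimization, however, so they cannot simply be attached to a fast approximation algorithm. Dughmi and Roughgarden \cite{DR14} showed that smoothed exact algorithms can be turned into truthful approximations by perturbing the objective. We apply this idea to DR.

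Let user $n$ have a private value $v_{n,k}\in\set{0,\dots,H}$ for channel $k$, with no distributional assumption. If she may use the channel for a fraction $q$ of the time and pays $z$, her utility is $qv_{n,k}-z$. In this section the users write on a common blackboard and share public random coins.

\begin{thm}\label{thm:truth}
Let $\e\in(0,1)$ and $L'\teq\ln(KH/(\e\delta))$. There is a randomized auction with $O(\e^{-1}L'^2)$ rounds in which, with probability at least $1-\delta$, only $O(KL'^2)$ bits are written per round. For all values and every outcome of the coins:
\begin{enumerate}
\item the total value obtained is at least $(1-\e)\max_a\sum_nv_{n,a_n}$, where $a$ ranges over orthogonal configurations;
\item all payments and all utilities are nonnegative;
\item following the protocol is a best response for each user when the others follow it.
\end{enumerate}
\end{thm}

\begin{proof}
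Let $S=\lceil m/\e\rceil$, and draw the $G_{n,k}$ publicly. If user $n$ wins channel $k$, she may use it for a fraction $q_{n,k}=(S-m+G_{n,k})/S\in[1-\e,1]$ of the time. Run DR with
\[
w_{n,k}=Sq_{n,k}v_{n,k},\qquad Q=SH,\qquad r_t=\max\set{1,\lfloor\theta_{t-1}/(2S)\rfloor}.
\]
While the reserve is at least $2S$, each step multiplies it by at most $1-1/(4S)$. Hence $T=O(S\log Q)$. Claim 1 follows from Proposition~\ref{prop:exact}.

We check \eqref{eq:fit}. Let $x\ge\theta_{t-1}$. If $v_{n,k}=0$, the left side is zero. Otherwise, by \eqref{eq:geom}, it suffices to show that $(x-r_t,x]$ contains at most one possible value of $w_{n,k}$. This is clear if $r_t=1$. If $r_t>1$, then $r_t\le x/(2S)$. If the interval contains a possible value, then $x/2\le x-r_t<Sv_{n,k}$, and so $r_t<v_{n,k}$. The possible values are $v_{n,k}$ apart, so there is only one.

To compute payments, run lines 2--7 again on the transposed matrix, starting from prices $Q$. Now each user has a price and each channel has a list. The surplus of each channel is public from the previous round, so each user knows which lists she belongs to and writes those entries. The computation of prices and the bound on the lists use only that the matrix has at most $K$ rows and at most $K$ columns. Thus, with probability at least $1-\delta/2$, both runs write $O(KL')$ entries per round, each of $O(L')$ bits.

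By Lemma~\ref{lem:prices}(a) at $\theta=0$, the final price $U_n$ of user $n$ is the amount by which the maximum weight drops when she is removed. Charge her $(w_{n,a_n}-U_n)/S$. This is the VCG payment for the values $w/S$, which gives claim 2.

Suppose a user deviates. If her messages agree with some row in $\set{0,\dots,Q}^K$, then she obtains the VCG outcome for that row, since DR is exact on every input. Her true values for the available outcomes are $w_{n,k}/S$, so she does not gain. If her messages agree with no row, she is removed with utility zero and the auction restarts. This proves claim 3.
\end{proof}

The allocation itself can be found in the model of Section~\ref{sec:limited}, in $O(\e^{-1}L'^4)$ slots. Only the computation of payments may require some users to write much more than others.

\section{Comparison with other approaches}\label{sec:compare}
A protocol that moves users only by mutually beneficial swaps never leaves an SMC. This property alone makes it slow, even when no learning is needed. The proof is a reduction from set disjointness, as in the lower bound of \cite{GNOR19} for two-sided stable marriage.

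\begin{prop}\label{prop:swap}
Let $N=K$ be even, and consider Gaussian perturbations with $\sigma\le(32\ln(24K^2))^{-1/2}$. Each user $n$ knows her own expected rewards and starts in channel $n$. Suppose that for every $\nu$, with probability at least $3/4$, a protocol holds an SMC after $\tau$ slots, and this SMC is the initial configuration whenever the latter is stable. Then $\tau=\Omega(K)$.
\end{prop}

\begin{proof}
Let $d=K/2$. Alice holds $X\in\set{0,1}^{d\times d}$ and Bob holds $X'\in\set{0,1}^{d\times d}$. Deciding with probability $2/3$ whether $X_{ij}=X'_{ij}=1$ for some $i,j$ requires $\Omega(d^2)$ bits of communication \cite{KS92}.

Set $\nu_{n,n}=1/2$, $\nu_{i,d+j}=X_{ij}$ and $\nu_{d+j,i}=X'_{ij}$, and let all other entries be zero. Alice draws the noise for users $1,\dots,d$ and simulates them. Bob does the same for the rest. They simulate a slot with $2K$ bits, by telling each other which channels their users transmit in. With probability at least $11/12$, all perturbations are smaller than $1/4$ in absolute value. In that case the initial configuration is an SMC exactly when no such $i,j$ exist. Two final bits reveal whether any user has moved. Hence $2K\tau+2=\Omega(K^2)$.
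\end{proof}

At the largest $\sigma$ allowed here, DR reaches the optimal configuration, and thus an SMC, in $O(\log^3K)$ slots on the same networks. It is faster because it never has to decide whether the initial configuration was stable.

Our last result concerns the factor $1/\sigma$. Consider a directed graph on $K$ vertices, with a source and a target. Every vertex except the target is a user, who knows her index and her outgoing edges. In the \emph{$\ell$-step reachability} problem, the users must distinguish a path of at most $\ell$ edges from source to target from the absence of any path. Breadth-first search from the target solves it in $\ell$ slots. For $\ell\le\sqrt K$, we know of no method that is faster by a polynomial factor.

\begin{prop}\label{prop:bfs}
Let $\sigma=1/(11\ell\sqrt{2\ln(24K^2)})$. Suppose that for every $\nu$, a protocol reaches $a^*$ in $\tau$ slots with probability at least $3/4$ under Gaussian perturbations of size $\sigma$. Then $\ell$-step reachability can be solved in $\tau+1$ slots with probability at least $2/3$.
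\end{prop}

The proof appears in the appendix. A bound of $\sigma^{-\alpha}\,\mathrm{polylog}\,K$ with $\alpha<1$ would therefore improve on breadth-first search. This is evidence that the dependence on $\sigma$ is right, but it is not an unconditional lower bound.

\section{Discussion}
We have shown that users who can only transmit and sense can find the exact reward maximizing configuration in polylogarithmic time, whenever their channel qualities contain an independent smooth component of inverse polylogarithmic size. The rest of the reward matrix may be arbitrary. In such networks there is no need to trade reward for communication, and local swaps can be exponentially slower than global optimization.

The result has limits. It relies on sensing all channels without errors, and the users do announce numerical values, although each announces few. Noise whose density ends abruptly, such as uniform noise, is $h$-smooth only for $h$ of order $K$ divided by its width, and then the theorem gives no improvement. Our bounds are asymptotic, and we have not measured the network size at which DR overtakes sending the whole matrix.

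Several questions remain. Theorem~\ref{thm:learn} explores uniformly and does not optimize regret. Since few channels per user matter, adaptive exploration should be much cheaper, but it would couple the rows that our proof needs to be independent. It would also be interesting to extend the covering property of Lemma~\ref{lem:cover} to users who occupy several channels at once.

\appendix

\section{Proof of Lemma~\ref{lem:start}}
There are $J=\lceil e\ln(8K/\delta)\rceil$ phases. A phase opens with one slot in which the settled users transmit in their channels, so that everyone learns which channels are free. Each unsettled user picks a free channel uniformly at random. In each of the next $b=\lceil\log_2(4K^2J/\delta)\rceil$ slots she transmits there with probability $1/2$. She settles if she never finds the channel busy while she is silent.

Two users who picked the same channel both settle only if their $b$ coins agree. Over all pairs and phases, this has probability at most $K^2J2^{-b}/2\le\delta/8$. Until it happens, the number of unsettled users is at most the number $M$ of free channels. An unsettled user is then alone in her channel, and settles, with probability at least $(1-1/M)^{M-1}\ge1/e$. So the probability that some user remains unsettled is at most $Ke^{-J/e}\le\delta/8$. \qed

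\section{Proof of Lemma~\ref{lem:prices}}
Write $\vee$ and $\wedge$ for the coordinatewise maximum and minimum. For all $P,P'$ and all $r\ge0$,
\begin{equation}\label{eq:submod}
F\left(P'\vee(P-r)\right)+F\left((P'+r)\wedge P\right)\le F(P')+F(P).
\end{equation}
The linear parts of the two sides are equal. For a user $n$, let $\alpha=u_n(P')$ and $\beta=u_n(P)$. Her first term on the left is at most $\min\set{\alpha,\beta+r}$. Her second term equals $\max\set{\alpha-r,\beta}$, since $\beta\ge0$. These two quantities sum to $\alpha+\beta$, which proves \eqref{eq:submod}. Taking $r=0$ shows that the minimizers of $F$ over $\set{P\ge\theta}$ are closed under $\vee$.

By linear programming duality for bipartite matching,
\[
V=\min\set{\sum_nu_n+\sum_kp_k:\ u\ge0,\ p\ge0,\ u_n+p_k\ge w_{n,k}-\theta\ \text{ for all }n,k}.
\]
For a given $p$, the best choice of $u_n$ is $u_n(p+\theta)$. So the minimizers of $F$ are exactly the vectors $p+\theta$ that come from optimal dual solutions. Part (b) is complementary slackness.

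Deleting $p_k$ from an optimal dual solution leaves a feasible solution for the problem without channel $k$. Hence $p_k\le V-V_k$. To see that equality is attained, add a user whose only edge goes to $k$ and has weight $V-V_k$. The maximum weight is still $V$. Take an optimal dual solution of the enlarged problem. Its restriction is feasible for the original problem, so it is optimal there and the new user's variable is zero. Her constraint then gives $p_k\ge V-V_k$. The coordinatewise maximum of these $K$ minimizers is the greatest minimizer, and it satisfies (a).

For (c), let $P=P(\theta)$ and $P'=P(\theta-r)$. We have $P'\vee P\ge\theta$ and $P'\wedge P\ge\theta-r$. By \eqref{eq:submod} with zero shift, $P'\vee P$ is a minimizer for the reserve $\theta$, so $P'\le P$. Likewise $P'\vee(P-r)\ge\theta-r$ and $(P'+r)\wedge P\ge\theta$. By \eqref{eq:submod}, $P'\vee(P-r)$ is a minimizer for the reserve $\theta-r$, so $P-r\le P'$. \qed

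\section{Proof of Lemma~\ref{lem:cover}}
All matchings in this proof are weighted by $w-\theta$. Let $W$ be the maximum weight of a matching without user $n$. Let $W_j$ and $W_{jk}$ be the maxima when, in addition, the indicated channels are removed. Define
\[
c_j\teq W-W_j,\qquad c^k_j\teq W_k-W_{jk}\quad(j\ne k),\qquad c^k_k\teq\infty.
\]
These numbers are nonnegative and do not depend on row $n$. Set $C^0=\theta+c$ and $C^k=\theta+c^k$.

Write $y_j=w_{n,j}-\theta$, $p_j=V-V_j$ and $u=u_n(P(\theta))$. By Lemma~\ref{lem:prices}(a), the list $A_n(P(\theta),r)$ consists of the channels $j$ with $y_j-p_j>u-r$. Splitting by the channel that user $n$ receives gives $V=\max\set{W,\max_j(y_j+W_j)}$, and similarly for $V_k$. Hence
\begin{equation}\label{eq:surplus}
u_n(C^0)=V-W,\qquad u_n(C^k)=V_k-W_k.
\end{equation}

\emph{Two exchange inequalities.} We claim that for all $j$ and all $k\ne j$,
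\begin{align}
V_j+W&\le V+W_j,\label{eq:ex1}\\
V_j+W_k&\le\max\set{V+W_{jk},\ V_k+W_j}.\label{eq:ex2}
\end{align}
Let $M_1$ attain $V_j$, and let $M_2$ be a matching that avoids user $n$. Since $M_1$ avoids $j$, the component of $j$ in the symmetric difference of $M_1$ and $M_2$ is a path that starts at $j$, possibly with no edges. This path enters users by edges of $M_2$ and channels by edges of $M_1$. In particular, it does not contain $n$. Exchange the two matchings along the path, obtaining $M_1'$ and $M_2'$ with the same total weight. The matching $M_2'$ avoids both $n$ and $j$.

If $M_2$ attains $W$, this proves \eqref{eq:ex1}. Now let $M_2$ attain $W_k$. If the path misses $k$, then $M_2'$ also avoids $k$, and the total weight is at most $V+W_{jk}$. Otherwise the path ends at $k$, because $M_2$ has no edge there. Then $M_1'$ avoids $k$, and the total weight is at most $V_k+W_j$. This proves \eqref{eq:ex2}.

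In terms of prices, the two inequalities read
\begin{equation}\label{eq:lower}
p_j\ge c_j,\qquad p_j\ge\min\set{c^k_j,\ p_k+c_j-c_k}.
\end{equation}

\emph{The covering.} Fix a matching of weight $V$. Suppose first that it leaves user $n$ unmatched. Then $u=0$ by Lemma~\ref{lem:prices}(b), and $u_n(C^0)=V-W=0$. Since $p\ge c$, her list is contained in $A_n(C^0,r)$.

Suppose now that it matches her to channel $k$. Then $V=y_k+W_k$, and $u=y_k-p_k$ by Lemma~\ref{lem:prices}(b). Together with \eqref{eq:surplus}, this gives
\[
u_n(C^0)=y_k-c_k,\qquad u_n(C^k)=u.
\]
The first identity shows that $k\in A_n(C^0,r)$. Let $j\ne k$ be in her list, and apply the second inequality of \eqref{eq:lower}. If $p_j\ge c^k_j$, then
\[
y_j-c^k_j\ge y_j-p_j>u-r=u_n(C^k)-r,
\]
so $j\in A_n(C^k,r)$. Otherwise $p_j\ge p_k+c_j-c_k$, and
\[
y_j-c_j\ge y_j-p_j+p_k-c_k>u-r+p_k-c_k=u_n(C^0)-r,
\]
so $j\in A_n(C^0,r)$. \qed

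\section{Proof of Lemma~\ref{lem:few}}
Channels with an infinite price are never listed, so we ignore them. The variables $X_k=w_{n,k}-C_k$ are independent. The function $\lambda(y)=\sum_k\mP{X_k>y}$ is nonincreasing, right-continuous and eventually zero. Let $y_0$ be the least $y\ge0$ with $\lambda(y)\le\Lambda$.

If $y_0=0$, then $u_n(C)\ge y_0$ always. If $y_0>0$, then $\sum_k\mP{X_k\ge y_0}=\lim_{y\uparrow y_0}\lambda(y)\ge\Lambda$, and
\[
\mP{u_n(C)<y_0}=\prod_k\left(1-\mP{X_k\ge y_0}\right)\le e^{-\Lambda}.
\]
When $u_n(C)\ge y_0$, the length of the list is at most $Z\teq|\set{k:X_k>y_0-r_t}|$. Apply \eqref{eq:fit} at $x=y_0+C_k\ge\theta_{t-1}$ and sum over the at most $K$ channels. This gives $\mathbb E Z\le2\lambda(y_0)+4\le2\Lambda+4$. Since $Z$ is a sum of independent indicators, $\mathbb E e^Z\le\exp((e-1)\mathbb EZ)$. By Markov's inequality,
\[
\mP{Z>5\Lambda+7}\le\exp\left((e-1)(2\Lambda+4)-5\Lambda-7\right)\le e^{-\Lambda}.
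\]
Adding the two probabilities proves the lemma. \qed

\section{Proof of Lemma~\ref{lem:transfer}}
Let $g(x)=\mP{X>x}+1/K$. Smoothness says that $(\ln g)'\ge-h$ almost everywhere. Hence $g(x-2/(3h))\le e^{2/3}g(x)\le2g(x)$ for all $x$. Using the closeness of $Y$ to $X$ in the first and last steps,
\[
\mP{Y>x-\frac1{2h}}\le g\left(x-\frac7{12h}\right)\le2g\left(x+\frac1{12h}\right)\le2\,\mP{Y>x}+\frac4K.
\]
This is the claim. \qed

\section{Proof of Lemma~\ref{lem:gap}}
For a pair $(n,k)$, let $D_{n,k}$ be the best reward of an orthogonal configuration with $a_n=k$, minus the best reward of one with $a_n\ne k$. If $\Delta\le x$, then some $a\ne a^*$ has $R(a^*)-R(a)\le Nx$. For a user $n$ with $a_n\ne a^*_n$, we then have $D_{n,a^*_n}\in[0,Nx]$.

Given all other entries, $D_{n,k}$ equals $\mu_{n,k}$ plus a constant. The density of $\mu_{n,k}$ is at most $2h$, so $\mP{D_{n,k}\in[0,Nx]}\le2hNx$. A union bound over the $NK$ pairs completes the proof. \qed

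\section{Proof of Proposition~\ref{prop:bfs}}
Let the source be vertex $1$ and the target be vertex $K$. We may assume that there are no loops and that no edge enters the source. There is a channel for each vertex. Put $\eta=1/(11\ell)$, and set $\nu_{1,1}=1/2$, $\nu_{n,n}=1$ for $1<n<K$, and $\nu_{n,k}=1-3\eta$ for every edge $(n,k)$. All other entries are zero. Each user draws her own noise. With probability at least $11/12$, all perturbations are at most $\eta$ in absolute value, and we assume this.

Compare an orthogonal configuration $a$ with the one in which each user $n$ holds channel $n$. A user $n\ne1$ who moves loses between $\eta$ and $5\eta$ if she moves along an edge, and at least $1-2\eta$ otherwise. User $1$ gains between $1/2-5\eta$ and $1/2-\eta$ if she moves along an edge, and loses otherwise.

If there is a path of at most $\ell$ edges to the target, then shifting the users along it gains at least $1/2-5\eta\ell>0$. Only user $1$ can gain, so $a^*_1\ne1$. Now suppose there is no path, and let $a_1\ne1$. The sequence $1,a_1,a_{a_1},\dots$ either reaches the target or returns to the source, so one of its steps is not an edge. The total change in reward is then negative. Hence $a^*_1=1$.

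The users run the protocol, and in one more slot user $1$ signals whether she has moved. The answer is correct with probability at least $3/4-1/12=2/3$. \qed

\end{document}
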